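# Low-Rank Recovery of Tall Matrices From Gaussian Measurements Without Spurious Local Minimizers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Nonconvex rank surrogates appear to need fewer measurements than the nuclear norm. However, their recovery theory mostly concerns global minimizers, whereas the algorithms in use are local. We close this gap for tall matrices. Let an $N\times n$ matrix of rank $r$ be observed through $\alpha N$ Gaussian measurements. Suppose that $\alpha$ is at distance at least $\eta$ from the integers and from the thresholds below, and that $N/n$ exceeds a fixed power of $\max(\alpha,r)/\eta$ (and of $1/p$ for the modified Schatten-p norm). We prove that the true matrix is the only local minimizer, whatever its condition number, in a range that extends below the nuclear norm threshold $\alpha=2r-r^2/n$. For the Schatten-p norm, $\alpha>r(1+25^{-(1-p)/p})$ suffices, and the counting bound $\alpha>r$ suffices when $p\le 2/(4+\log_2 r)$. For the log-det heuristic we find the exact threshold. Below it the true matrix is not a local minimizer, and above it there is no other. For the smoothed penalties, the guarantees are stable under arbitrary noise and apply to the limit of a randomly initialized gradient method.**

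***Index Terms*— Low-rank matrix recovery, modified Schatten-p norm, log-det heuristic, local minimizers, phase transition.**

## I. Introduction

This paper studies the recovery of a matrix $X^\natural\in\mathbb R^{N\times n}$ of rank $r$ from $m$ linear measurements $b=\mathcal A(X^\natural)$ by solving

$$\min_X\ F(X)=\sum_i f(\sigma_i(X))\quad\text{s.t.}\quad \mathcal A(X)=b.\tag{1}$$

The choice $f(\sigma)=\sigma$ gives the nuclear norm [2], whose Gaussian phase transition is known [3], [4]. For tall matrices with $r\ll n$, it needs about twice as many measurements as there are degrees of freedom.

Concave functions $f$ are meant to reduce this excess. Examples are the log-det heuristic [5], the Schatten-p norm [6], and the modified Schatten-p norm of Zhang *et al.* [1]. The last work studies convergence to a stationary point, and reports that 500 random initializations mostly end near the true matrix. Two obstacles stand in the way of explaining such behavior:

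- A guarantee for the global minimizer says little about a local algorithm. For vectors, every basic feasible solution is a local minimizer of the $\ell_p$ norm [7].
- Existing landscape theorems rely on restricted isometry or restricted strong convexity. They do not reach the sample sizes at which the nuclear norm fails, where a nonconvex penalty would be most useful.

We remove both obstacles for sufficiently tall matrices and Gaussian measurements, when $\alpha=m/N$ is not close to an integer. The principal penalties are

$$f_{p,\epsilon}(\sigma)=\int_0^\sigma(s+\epsilon)^{p-1}ds,\qquad h_{p,\epsilon}(\sigma)=\frac{\sigma}{(\sigma+\epsilon)^{1-p}}.\tag{2}$$

Here $0<p<1$ and $\epsilon\ge0$. We also allow $f_{0,\epsilon}$ with $\epsilon>0$, which is the log-det heuristic. The function $h_{p,\epsilon}$ defines the modified Schatten-p norm with a common $\epsilon$, and $f'_{p,\epsilon}$ is the weight used in the thresholding algorithm of [1]. All our thresholds have the form

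$$\alpha_*(R)=r+\frac{R(n-r)}{R+n-r}\le r+R,\tag{3}$$

with $R$ given in TABLE I, where $\sigma_j^\natural=\sigma_j(X^\natural)$.

**TABLE I. Penalties and the Corresponding Values of $R$**

| Case | Penalty | $R$ |
|---|---|---|
| (a) | Any admissible $f$ (Section II-A) | $r$ |
| (b) | $f_{p,\epsilon}$ or $h_{p,\epsilon}$ | $\sum_{j\le r}\max\{\epsilon/(\sigma_j^\natural+\epsilon),\,(2/3)^{1/p}\}^{2(1-p)}$, with $(2/3)^{1/0}=0$ |
| (c) | Schatten-p | $r\cdot25^{-(1-p)/p}$ |
| (d) | Schatten-p, $p\le2/(4+\log_2r)$ | $0$ |

In this regime, the contributions are the following:

- Above $\alpha_*(R)$, Problem (1) has exactly one local minimizer, namely $X^\natural$. No rank constraint or bound on the condition number is imposed. For example, $\alpha>1.04r$ suffices for $p=1/2$.
- The threshold is exact for the log-det heuristic with any $\epsilon>0$, and for $f_{p,\epsilon}$ whenever $(1+\sigma_1^\natural/\epsilon)^p\le3/2$.
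- For $\epsilon>0$, we bound the error of every local minimizer of the regularized model under arbitrary noise. A randomly initialized gradient method almost surely converges to a point obeying the same bound.

Section II formulates the problem and states the landscape theorems. Section III proves them. Section IV presents the algorithm and its convergence analysis, and Section V concludes.

## II. Problem Formulation

### A. Admissible Penalties and Related Work

Let $\Lambda\ge1$. We call $f$ *admissible* if it is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, $f(0)=0$, and $w=f'$ is positive and nonincreasing with

$$\sigma w(\sigma)\le\Lambda\,\sigma'w(\sigma')\qquad(0<\sigma\le\sigma').\tag{4}$$

The nuclear norm and $f_{p,\epsilon}$ are admissible with $\Lambda=1$. The ratio $h'_{p,\epsilon}/f'_{p,\epsilon}=p+(1-p)\epsilon/(\sigma+\epsilon)$ is nonincreasing and lies in $[p,1]$, so $h_{p,\epsilon}$ is admissible with $\Lambda=1/p$. Condition (4) makes $F$ coercive.

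The closest earlier results differ from ours as follows:

- [8], [9] give recovery conditions for global Schatten-p minimizers. [10] proves local convergence of a reweighted method, and [10], [11] report recovery near the counting bound in experiments.
- [12] controls all stationary points when restricted strong convexity dominates the concavity of the penalty. [13], [14] establish benign landscapes for factorized least squares and the factorized matrix LASSO under restricted isometry.
- [15] excludes bad local minimizers in a special rank-one setting, after replacing the spectral penalty by a cost that depends on $\mathcal A$.
- [16] relates local minimizers of deep linear networks with weight decay to those of Schatten-p models. It singles out minimizers that fit the data with excessive rank as the main difficulty.

To our knowledge, no earlier result excludes spurious local minimizers of (1) below the nuclear norm phase transition.

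### B. Measurement Model and Second-Order Points

Let $1\le r<n\le N$ and fix $X^\natural$. We take $\mathcal A(X)_i=\langle A_i,X\rangle$, where the entries of $A_1,\dots,A_m$ are independent $\mathcal N(0,1/N)$ variables, and assume $\alpha=m/N<n$. For a margin $0<\eta\le1/2$, put

$$L=\Lambda\max(\alpha,r)/\eta\ge2.$$

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

The function $F$ is smooth on each manifold of fixed rank. We call $X$ a *second-order point* if

$$\frac{d}{dt}F(X(t))\Big|_{t=0}=0,\qquad\frac{d^2}{dt^2}F(X(t))\Big|_{t=0}\ge0$$

for every smooth curve with $X(0)=X$ along which both the rank and $\mathcal A(X(t))$ are constant. This includes all local minimizers of (1) and, for $\lambda>0$, of

$$\mathcal H_\lambda(X)=\tfrac12\|\mathcal A(X)-b\|^2+\lambda F(X).\tag{5}$$

### C. The Landscape Theorems

In the theorems, $C$ is a sufficiently large absolute constant.

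***Theorem 1:*** Suppose that $N\ge L^Cn$ and $\operatorname{dist}(\alpha,\mathbb Z)\ge\eta$. With probability at least $1-e^{-N/L^C}$, the following holds simultaneously for all admissible $f$. If $\alpha\ge\alpha_*(R)+\eta$ for an applicable row of TABLE I, then every second-order point $X$ satisfies

$$\|X-X^\natural\|\le L^C\|\mathcal A(X-X^\natural)\|.\tag{6}$$

In particular, $X^\natural$ is the global minimizer and the only local minimizer of (1).

***Theorem 2:*** Suppose that $N\ge L^Cn$. Let $f$ be admissible with $w(0)<\infty$, and put $R_f=\sum_{j\le r}w(\sigma_j^\natural)^2/w(0)^2$. If $\alpha\le\alpha_*(R_f)-\eta$, then, with probability at least $1-e^{-N/L^C}$, $X^\natural$ is not a local minimizer of (1).

For the nuclear norm, the two thresholds meet at $\alpha_*(r)=2r-r^2/n$. Every value in rows (b)–(d) gives a strictly smaller threshold. The two theorems also match for $f_{p,\epsilon}$ when $(1+\sigma_1^\natural/\epsilon)^p\le3/2$. In particular, the exact log-det threshold is (3) with

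$$R=\sum_{j\le r}\Big(\frac{\epsilon}{\sigma_j^\natural+\epsilon}\Big)^2.$$

## III. Landscape Analysis

We use one Gaussian inequality for $\mathcal A$ and one for $\mathcal A^*$. At a spurious stationary point, both must be nearly tight. A rotation of the row space then orders the singular values, and a scalar inequality gives a contradiction.

Combining Gaussian comparison with duality is familiar from convex problems [18], [19]. The quadratic majorant below is that of reweighted least squares [6], and the rotation argument is in the spirit of Brockett [20].

### A. Two Uniform Inequalities

Let $P$ project onto the column space of $X^\natural$, and let $P^\perp=I-P$. Let $\mathcal Q$ be the set of $N\times n$ matrices $Q$ with $PQ=0$ and all singular values in $[1-\delta,1+\delta]$.

***Proposition 1:*** If $0<\delta<1$ and $N\ge64rn/\delta^2$, then, except with probability $O(e^{-c\delta^2N})$ for an absolute $c>0$,

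$$\|\mathcal A(H)\|\ge(\sqrt\alpha-\delta)\|H\|-(1+\delta)\|P^\perp H\|_*\quad\text{for all }H,\tag{7}$$

$$\operatorname{dist}(\mathcal A^*(v),\mathcal Q)\le\sqrt\alpha+\delta\quad\text{for all unit }v.\tag{8}$$

*Proof:* We use the following form of Gordon's inequality [17]. Let $\Gamma,g,h$ have independent centered Gaussian entries of a common variance. For a compact set of triples $(x,c,\psi)$ with $\|x\|=1$,

$$\mathbb P\{\min(\|\Gamma x-c\|+\psi)\le0\}\le2\,\mathbb P\{\min(\|h-c\|+g^Tx+\psi)\le0\}.$$

It results from comparing $u^T\Gamma x+g_0$ with $u^Th+g^Tx$ over unit $u$, where $g_0$ is one more such Gaussian variable.

Let $\Xi\in\mathbb R^{N\times n}$ and $\vartheta\in\mathbb R^m$ have independent $\mathcal N(0,1/N)$ entries. By Gaussian concentration and the extreme singular value bounds [21], except with the stated probability,

$$\big|\|\vartheta\|-\sqrt\alpha\big|<\delta/2,\qquad\|P\Xi\|<\delta/2,\qquad P^\perp\Xi\in\mathcal Q.$$

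For (7), take $\Gamma=\mathcal A$, $x=H$, $c=0$ and $\psi=(1+\delta)\|P^\perp H\|_*-\sqrt\alpha+\delta$. On the event above, $\|\vartheta\|+\langle\Xi,H\rangle+\psi>0$ for all unit $H$.

For (8), take $\Gamma=\mathcal A^*$, $x=v$ and $\psi=0$. Let $c$ range over the matrices of norm at most $M$ whose distance from $\mathcal Q$ is at least $\sqrt\alpha+\delta$. On the same event, $\|\Xi-c\|+\vartheta^Tv>0$. Now let $M\to\infty$. ■

The rest of the argument is deterministic. Assume (7) and (8) with $\delta=L^{-C_0}$. Call a quantity *negligible* if its magnitude is at most $L^{C'}\delta^{c'}$, where $C',c'>0$ are absolute and independent of $C_0$. We write $\approx$ and $\lessapprox$ for equality and inequality up to negligible errors. Exponents in $L^{O(1)}$ are also independent of $C_0$. We choose $C_0$ large enough for the finitely many comparisons below, and then choose $C$.

### B. The First-Order Conditions

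Under the hypotheses of Theorem 1, suppose that a second-order point $X$ satisfies

$$H=X-X^\natural\ne0,\qquad\|\mathcal A(H)\|\le\delta\|H\|.\tag{9}$$

It suffices to contradict (9). Rescale $X$, $X^\natural$ and the argument of $f$ so that $\|H\|^2=\alpha$. This preserves $\Lambda$ and the ratios $\sigma_j^\natural/\epsilon$.

Both (7) and (8) are invariant under orthogonal changes of coordinates in $\mathbb R^n$. We may thus assume that the columns $X_a$ are orthogonal, with norms $\sigma_a$. Call $a$ *active* if $\sigma_a>0$. Let $\mathcal V$ be the space of matrices whose inactive columns vanish.

***Proposition 2:*** The map $\mathcal A:\mathcal V\to\mathbb R^m$ is onto. After a rotation of the inactive coordinates, there are a unit vector $v$ and $\chi>0$ such that $G=\mathcal A^*(v)$ has orthogonal columns and

$$G_a=\chi w(\sigma_a)X_a/\sigma_a\quad\text{for all active }a.$$

*Proof:* Since $P^\perp H=P^\perp X$, (7) and (9) give

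$$\|P^\perp X\|_*\ge\alpha(1-3\delta).\tag{10}$$

The left side is at most $\sqrt{K\alpha}$, where $K=\operatorname{rank}X$. Hence $K>\alpha-\eta$, and therefore $K\ge\alpha+\eta$. If $\mathcal A^*(v)\perp\mathcal V$ for a unit $v$, then (8) gives $(1-\delta)\sqrt K\le\sqrt\alpha+\delta$, which is impossible. This proves surjectivity.

The gradient of $F|_{\mathcal V}$ at $X$ has active columns $w(\sigma_a)X_a/\sigma_a$ and is orthogonal to $\mathcal V\cap\ker\mathcal A$. This yields $v$, $\chi$ and the displayed formula.

Let $B$ be skew-symmetric, and take any $X'\in\mathcal V$ with $\mathcal A(X'+XB)=0$. The map $E\mapsto\mathcal A(Ee^{tB})$ on $\mathcal V$ remains onto for small $t$. Hence there is a smooth $E(t)\in\mathcal V$ such that

$$X(t)=(X+tX'+t^2E(t))e^{tB}\tag{11}$$

has constant rank and constant measurements. Stationarity gives $\langle G,X'\rangle=0$, so $\langle G,XB\rangle=0$. Thus $X^TG$ is symmetric, and the inactive columns of $G$ are orthogonal to the active ones. A singular value decomposition of the inactive block completes the proof. ■

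Put $g_a=\|G_a\|$. Set $s_a=\sigma_a/g_a$ for active $a$ and $s_a=0$ otherwise, so that $X=G\Sigma$ with $\Sigma=\operatorname{diag}(s_a)$. Define

$$u_a=\frac{s_a}{1+s_a},\quad\bar u_a=1-u_a,\quad\omega=\sum_au_a\bar u_a,$$

$$Y=X+G,\quad Z=P^\perp Y,\quad W=P^\perp G.$$

Then $X_a=u_aY_a$ and $G_a=\bar u_aY_a$. Choose $Q\in\mathcal Q$ with $\|G-Q\|\le\sqrt\alpha+\delta$, and note that $\|PG\|^2\le4\alpha$. Let $y_a,z_a,\kappa_a$ be the column norms of $Y,Z,Q$.

***Proposition 3:*** We have

$$\|PY-X^\natural\|^2+\sum_a\bar u_a\|Z_a-Q_a\|^2+\sum_au_a(z_a-\kappa_a)^2\le13\alpha\delta.\tag{12}$$

Moreover, $\omega\ge\eta/3$ and

$$z_a\approx1\ \text{ for all }a,\qquad\sum_au_a\approx\alpha,\qquad\|PG\|^2\approx\omega\approx\langle W,W\Sigma\rangle.\tag{13}$$

*Proof:* Expanding $\|G-Q\|^2$, $\|H\|^2$ and $\langle G,H\rangle=\langle v,\mathcal A(H)\rangle$ gives

$$\|PG\|^2+\sum_a\big(\bar u_a\|Z_a-Q_a\|^2+u_a\kappa_a^2-u_a\bar u_az_a^2\big)\le\alpha(1+3\delta),$$

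$$\|PH\|^2+\sum_au_a^2z_a^2=\alpha,$$

$$\Big|\langle PG,PH\rangle+\sum_au_a\bar u_az_a^2\Big|\le\alpha\delta.\tag{14}$$

Add the first two relations and twice the upper bound in (14). Since $P(G+H)=PY-X^\natural$,

$$\|PY-X^\natural\|^2+\sum_a\bar u_a\|Z_a-Q_a\|^2+\sum_au_a(\kappa_a^2+z_a^2)\le2\alpha+5\alpha\delta.\tag{15}$$

The nuclear norm is at most the sum of the column norms, so (10) gives $\sum u_az_a\ge\alpha(1-3\delta)$. Subtracting $2\sum u_a\kappa_az_a\ge2\alpha(1-4\delta)$ from (15) proves (12).

It follows that $|z_a-\kappa_a|\le\sqrt{13\alpha\delta}$ for every $a$. Then (15) and the lower bound on $\sum u_az_a$ give $\sum u_a\approx\alpha$. Next, $\langle W,W\Sigma\rangle=\sum u_a\bar u_az_a^2\approx\omega$. Since $\|PG+PH\|\approx0$, (14) gives $\|PG\|^2\approx\omega$. Finally,

$$2\omega\ge\sum_a\min(u_a,\bar u_a)\ge\operatorname{dist}\Big(\sum_au_a,\mathbb Z\Big)\ge2\eta/3.\qquad■$$

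### C. The Second-Order Condition

***Proposition 4:*** If $s_j<s_a$, then $(y_j^2-y_a^2)/(1+s_a)^3\lessapprox0$.

*Proof:* Put $d=s_a-s_j$, $B=e_ae_j^T-e_je_a^T$ and $S=e_ae_j^T+e_je_a^T$, so that $\Sigma B-B\Sigma=dS$. By Proposition 2, the map $v'\mapsto\mathcal A(\mathcal A^*(v')\Sigma)$ is positive definite. Hence some $G'\in\operatorname{range}\mathcal A^*$ satisfies $\mathcal A(G'\Sigma+GS)=0$. Set

$$\Theta=\langle G',G'\Sigma\rangle=-\langle G',GS\rangle.$$

*Step 1: a lower bound on $\Theta$.* The matrix $X'=(dG'-GB)\Sigma$ lies in $\mathcal V$, and $X'+XB=d(G'\Sigma+GS)$. We may therefore use the curve (11). Concavity of $s\mapsto f(\sqrt s)$ gives

$$2\chi\big(F(\tilde X)-F(X)\big)\le\langle\tilde X,\tilde X\Sigma^+\rangle-\langle X,X\Sigma^+\rangle\qquad(\tilde X\in\mathcal V),$$

where $\Sigma^+$ is the pseudoinverse. Apply this to $\tilde X=X(t)e^{-tB}$. The linear terms vanish. Since $\langle G,X(t)\rangle$ is constant, $\langle G,E(0)+X'B+XB^2/2\rangle=0$. The quadratic terms thus give

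$$\begin{aligned}0&\le\langle X',X'\Sigma^+\rangle-2\langle G,X'B\rangle-\langle G,XB^2\rangle\\&=d^2\Theta-\langle GB,GB\Sigma\rangle+s_ag_a^2+s_jg_j^2\\&=d^2\Theta-d(g_j^2-g_a^2).\end{aligned}\tag{16}$$

*Step 2: an upper bound on $\Theta$.* For $|t|\le1/4$ and $\nu=1-\gamma\in[1/2,1]$, put $\Sigma_t=\Sigma+tS$ and $\Pi_t=\Sigma_t(\Sigma_t+\nu I)^{-1}$. Completing the square gives, for any $\hat W$ and any $\hat Q\in\mathcal Q$,

$$\langle\hat W,\hat W\Sigma_t\rangle+\nu\|\hat W-\hat Q\|^2\ge\nu\langle\hat Q,\hat Q\Pi_t\rangle\ge\nu(\operatorname{tr}\Pi_t-3\delta\|\Pi_t\|_*).$$

The matrix $\Pi_t$ has at most one negative eigenvalue, which is at least $-1$. So $\|\Pi_t\|_*\le\operatorname{tr}\Pi_t+2$. By (8) and homogeneity, the condition $\operatorname{tr}\Pi_t\ge\alpha(1+20\delta)$ implies

$$\langle P^\perp\hat G,P^\perp\hat G\Sigma_t\rangle\ge\nu\|P\hat G\|^2\quad\text{for all }\hat G\in\operatorname{range}\mathcal A^*.\tag{17}$$

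Let $k=\bar u_a\bar u_j(\bar u_a+\bar u_j)$. Use $s_i/(s_i+\nu)\ge u_i+\gamma u_i\bar u_i$ and invert the $2\times2$ block of $\Sigma_t+\nu I$ indexed by $a,j$. This gives

$$\operatorname{tr}\Pi_t\ge\sum_iu_i+\gamma\omega-kt^2-O(\gamma t^2+t^4).$$

Let $\xi\ge20\alpha\delta$ be a negligible bound on the errors in (13). Choose

$$t=\xi^{1/4},\qquad\gamma=(kt^2+t^3)/\omega.$$

Both are negligible, and $\operatorname{tr}\Pi_{\pm t}\ge\alpha+t^3-L^{O(1)}t^4\ge\alpha+\xi$. Apply (17) to $G\pm tG'$ with $\Sigma_{\pm t}$ and average. With $W'=P^\perp G'$, we obtain

$$\begin{aligned}\langle W',W'\Sigma\rangle+2\langle W',WS\rangle&\ge\nu\|PG'\|^2+\frac{\nu\|PG\|^2-\langle W,W\Sigma\rangle}{t^2}\\&\ge\nu\|PG'\|^2-k-3t.\end{aligned}$$

Add $\langle PG',PG'\Sigma\rangle+2\langle PG',PGS\rangle$ to both sides. The left side becomes $-\Theta$. Minimizing the right side over $PG'$ yields

$$\Theta\le\frac{\|PG_j\|^2}{s_a+\nu}+\frac{\|PG_a\|^2}{s_j+\nu}+k+3t\approx\bar u_ag_j^2+\bar u_jg_a^2,\tag{18}$$

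because $g_i^2=\|PG_i\|^2+\bar u_i^2z_i^2$.

*Step 3: comparison.* We have $1-d\bar u_a=\bar u_a/\bar u_j$ and $1+d\bar u_j=\bar u_j/\bar u_a$. Thus (16) and (18) give $\bar u_a\bar u_j(y_j^2-y_a^2)/d\lessapprox0$. The claim follows from $d/(\bar u_a\bar u_j)\le(1+s_a)^3$. ■

### D. The Spectrum of a Spurious Point

Relabel the columns so that $y_1\ge\dots\ge y_n$, and let $T=\{r+1,\dots,n\}$. A set used as a subscript selects columns.

***Proposition 5:*** For every $a$,

$$1+s_a\le L^{O(1)}y_a^2,\qquad y_a\big/\sqrt{1+(\sigma_a^\natural)^2}\approx1.\tag{19}$$

Furthermore,

$$\sum_{j\le r}(g_j^2-\bar u_j)\approx\sum_{a\in T}u_a\bar u_a.\tag{20}$$

*Proof:* Put $\beta=\chi w(1)$ and $\tau=10^{-4}L^{-2}$. We first show that $\Lambda\beta>\tau^2$.

Suppose not. If $\sigma_a\ge1$, then $g_a\le\beta$. If $\sigma_a\le1$, then $\sigma_ag_a\le\Lambda\beta$ by (4). Hence $\min(\sigma_a,g_a)\le\tau$ for all $a$. Let $\mathcal I=\{a:\sigma_a\le\tau\}$. Since $y_a\ge z_a\ge1/2$, we have $u_a\le2\tau$ on $\mathcal I$ and $\bar u_a\le2\tau$ off $\mathcal I$. By (13), at most $2\alpha$ indices lie outside $\mathcal I$. They contribute at most $4\alpha\tau$ to each of $\omega$ and $\|PG\|^2$. Therefore

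$$\sum_{a\in\mathcal I}u_a\ge\eta/4,\qquad\|PY_{\mathcal I}\|^2\ge\|PG_{\mathcal I}\|^2\ge\eta/4.$$

By the first inequality, $\mathcal I$ contains at least $\eta/(8\tau)$ active indices. One of them, say $a$, has $\|PG_a\|^2\le32L\tau$, and so

$$y_a^2=z_a^2+\|PG_a\|^2/\bar u_a^2\le1+0.01/L.$$

By the second, $\|PY_{\mathcal I}\|_{\rm op}^2\ge\eta/(4r)\ge1/(4L)$. Also $\|Z_{\mathcal I}-Q_{\mathcal I}\|\approx0$ by (12). The columns of $Y$ are orthogonal, so some $j\in\mathcal I$ has

$$y_j^2=\|Y_{\mathcal I}\|_{\rm op}^2\ge1+0.2/L.$$

Then $g_j\ge(1-2\tau)y_j>y_a\ge g_a$. As $a$ is active and $w$ is nonincreasing, $\sigma_j<\sigma_a$. Thus $s_j<s_a\le1$, contradicting Proposition 4.

Hence $1/\beta\le L^{O(1)}$. We have $s_a\le1/\beta$ if $\sigma_a\le1$, and $s_a\le\Lambda\sigma_a^2/\beta$ otherwise. This proves the first part of (19). Together with (12), it gives

$$\big\|(X^\natural+Q-Y)\operatorname{diag}(y_a)^{-1}\big\|\approx0.$$

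The matrix $Y\operatorname{diag}(y_a)^{-1}$ has orthonormal columns, so $\sigma_a(X^\natural+Q)/y_a\approx1$. The Gram matrix of $X^\natural+Q$ is $X^{\natural T}X^\natural+Q^TQ$, and Weyl's inequality proves the second part of (19).

On $T$ we now have $y_a\approx1$ and $1/\bar u_a\le L^{O(1)}$, so $\|Z_T-Q_T\|\approx0$. Consequently,

$$(PY_T)^T(PY_T)=(Y_T)^TY_T-(Z_T)^TZ_T$$

has negligible operator norm. Its rank is at most $r$, so $\|PG_T\|\le\|PY_T\|\approx0$. By (13), $\omega\approx\sum_{j\le r}(g_j^2-\bar u_j^2)$. Subtracting $\sum_{j\le r}u_j\bar u_j$ gives (20). ■

### E. Proofs of the Landscape Theorems

*Proof of Theorem 1:* Choose $a\in T$ with the largest $u_a$. Write $u=u_a$, $\bar u=1-u$ and $\zeta=y_a\approx1$. By (13),

$$\sum_{i\in T}u_i\approx\alpha-r+\sum_{j\le r}\bar u_j.$$

In particular, $u>0$ and $(\alpha-r)/(n-r)\lessapprox u$. The right side of (20) is at least $\bar u\sum_{i\in T}u_i$, and $1/\bar u\le L^{O(1)}$. Hence

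$$\alpha-r\lessapprox\sum_{j\le r}\frac{g_j^2-(1+\bar u)\bar u_j}{\bar u}.$$

If $u_j<u$, Proposition 4 gives $y_j\approx1$, so $g_j^2-\bar u_j=\bar u_j(\bar u_jy_j^2-1)\lessapprox0$. Such indices can be dropped.

For the remaining indices $\mathcal J=\{j\le r:u_j\ge u\}$, we have $\sigma_j\ge\sigma_a=u\zeta$. Put

$$\rho_j=w(\sigma_j)/w(\sigma_a)\le1,\qquad x_j=\zeta/y_j.$$

Then $g_j=\bar u\zeta\rho_j$ and $\bar u_j=\bar u\rho_jx_j$. Therefore

$$\alpha-r\lessapprox\sum_{j\in\mathcal J}D_j,\qquad D_j=\bar u\rho_j^2-(1+\bar u)\rho_jx_j.\tag{21}$$

We claim that $\sum D_j\lessapprox\bar uR$ in every case of TABLE I. Given the claim,

$$\alpha-r\lessapprox R\Big(1-\frac{\alpha-r}{n-r}\Big),$$

so $\alpha\lessapprox\alpha_*(R)$. This contradicts the margin $\eta$ and proves (6). A global minimizer of (1) exists by coercivity, which gives the last assertion.

*Case (a).* The claim follows from $\rho_j\le1$.

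In the other cases, drop the subscript from $\rho_j,x_j$ and put $q=\rho^{p/(1-p)}$. The function $(\sigma+\epsilon)^{1-p}w(\sigma)$ is nonincreasing, so $\rho q(\sigma_j+\epsilon)\le u\zeta+\epsilon$. Add $\rho qg_j$ to both sides and divide by $y_j+\epsilon$ to get

$$\rho q-\frac{\epsilon}{y_j+\epsilon}\le x(u+\bar u\rho^2q).\tag{22}$$

*Case (b).* Let $\rho_0=\max\{\epsilon/(y_j+\epsilon),(2/3)^{1/p}\}^{1-p}$. If $\rho\le\rho_0$, then $D_j\le\bar u\rho_0^2$. Otherwise $q\ge2/3$ and $\epsilon/(y_j+\epsilon)\le\rho_0q$. Then (22) gives $\rho-\rho_0\le x(u/q+\bar u)\le x(1+u/2)$, whence

$$\bar u(\rho^2-\rho_0^2)\le(1-u)(2+u)\rho x\le(1+\bar u)\rho x.$$

Again $D_j\le\bar u\rho_0^2$. By (19), $\sigma_j^\natural/y_j\lessapprox1$, and the claim follows.

*Case (c).* Here $\epsilon=0$. If $D_j>0$, then (22) gives $(1+\bar u)q<\bar u(u+\bar uq)$. Thus

$$q<\frac{u\bar u}{1+u\bar u}\le\frac15,$$

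and $D_j\le\bar u\rho^2\le\bar u\,25^{-(1-p)/p}$.

*Case (d).* Let $\mathcal J^+=\{j\in\mathcal J:\bar u\rho_j>x_j\}$ and $\Delta=\sum_{\mathcal J^+}\rho_j^2$. Then $\sum D_j\le\Delta$, and (20) gives

$$u\bar u\lessapprox\sum_{j\in\mathcal J}\bar u\rho_j(\bar u\rho_j-x_j)\le\Delta.$$

For $j\in\mathcal J^+$, (22) implies $q(1-\bar u^2\rho^2)<u\bar u$. First, this gives $q<\bar u/(1+\bar u)\le1/2$. Since $2(1-p)/p\ge2+\log_2r$, we get $\rho^2\le q/(2r)\le1/4$. The same inequality now gives $q\le\frac43u\bar u$. Hence $\Delta\le\frac23u\bar u\lessapprox\frac23\Delta$, so $\Delta\approx0$, as claimed. ■

*Proof of Theorem 2:* Use the right singular vectors of $X^\natural$ as coordinates, and let $T=\{r+1,\dots,n\}$. Let $D$ have columns $w(\sigma_j^\natural)X_j^\natural/(w(0)\sigma_j^\natural)$ for $j\le r$, and zero columns on $T$. The directional derivative of $F$ at $X^\natural$ in a direction $H$ is [22]

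$$w(0)\big(\langle D,H\rangle+\|P^\perp H_T\|_*\big).$$

At a local minimizer, this convex function is nonnegative on $\ker\mathcal A$. One of its subgradients at zero then lies in the range of $\mathcal A^*$. Thus there are a unit $v$ and $t>0$ such that $G=\mathcal A^*(v)$ has $G_j=tD_j$ for $j\le r$ and $\|G_a\|\le t$ on $T$. For every $Q\in\mathcal Q$,

$$\|G-Q\|^2\ge t^2R_f+r(1-\delta)^2+(n-r)(1-\delta-t)_+^2\ge(1-\delta)^2\alpha_*(R_f).$$

By (8), $\alpha_*(R_f)\lessapprox\alpha$, contrary to the hypothesis. ■

## IV. The Optimization Algorithm and Its Convergence Analysis

Now let $b=\mathcal A(X^\natural)+e$, where $e$ is arbitrary and may depend on $\mathcal A$. Let $f$ be either penalty in (2), with $\epsilon>0$. For $U\in\mathbb R^{N\times n}$ and $V\in\mathbb R^{n\times n}$, define

$$\Phi(U,V)=\tfrac12\|\mathcal A(UV^T)-b\|^2+\lambda\operatorname{tr}f\Big(\frac{U^TU+V^TV}{2}\Big).$$

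Related factorizations of concave spectral penalties appear in [23]. Algorithm 1 is gradient descent on $\Phi$ and does not use $r$.

> **Algorithm 1** Factorized Minimization of (5)
>
> **Input:** $b$, $\lambda$, $f$ and a step size $\mu$.
>
> **Initialization:** Draw $(U,V)$ from a density with bounded support.
>
> **Repeat**
> 1. $G\leftarrow\lambda^{-1}\mathcal A^*(b-\mathcal A(UV^T))$;
> 2. $M\leftarrow(U^TU+V^TV)/2$ and $D\leftarrow w(M)$;
> 3. $(U,V)\leftarrow(U,V)+\mu\lambda\,(GV-UD,\ G^TU-VD)$.
>
> **Output:** $X=UV^T$.

***Theorem 3:*** Assume the hypotheses of Theorem 1, including $\alpha\ge\alpha_*(R)+\eta$, and let $f$ be as above. On the event of that theorem, for all $e$ and all $\lambda>0$, every local minimizer $X$ of (5) satisfies

$$\|X-X^\natural\|\le L^C\big(\|e\|+4L\lambda\epsilon^{p-1}\big).\tag{23}$$

For every sufficiently small $\mu$, Algorithm 1 converges almost surely, and its limit also satisfies (23).

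*Proof:* Since $n\ge\alpha+\eta$, (8) gives, for unit $v$,

$$\|\mathcal A^*(v)\|_{\rm op}\ge1-\sqrt{\alpha/n}-2\delta\ge1/(4L).$$

By (6), it suffices to show that $X$ is a second-order point and that $G=\lambda^{-1}\mathcal A^*(b-\mathcal A(X))$ satisfies $\|G\|_{\rm op}\le w(0)=\epsilon^{p-1}$. Local minimizers have both properties, because $F$ is $w(0)$-Lipschitz in the nuclear norm.

The function $\Phi$ is real analytic and coercive. For small $\mu$, the iterates stay in a compact sublevel set and converge to a critical point [24]. Almost surely, the Hessian there is positive semidefinite [25]. The global Lipschitz assumption of [25] is met after modifying $\Phi$ outside a large ball.

At the limit, $GV=UD$ and $G^TU=VD$ with $D\succ0$. Hence $\Delta=U^TU-V^TV$ satisfies $\Delta D+D\Delta=0$, which forces $\Delta=0$. For such balanced pairs, the eigenvalues of $M$ are the singular values of $UV^T$, so $\Phi(U,V)=\mathcal H_\lambda(UV^T)$.

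Every smooth constant-rank curve through $X$ can be written as $\bar U(t)S(t)\bar V(t)^T$, with smooth orthonormal frames and $S(t)\succ0$. It lifts to the balanced curve $(\bar US^{1/2}O,\bar VS^{1/2}O)$ through $(U,V)$, for a fixed $O$ with orthonormal rows. Thus $X$ is a second-order point.

If $X$ has rank $n$, the singular values of $G$ are $w(\sigma_a(X))\le w(0)$. Otherwise take a unit $c$ with $Uc=0$ and $Vc=0$. For unit $x,x'$, the perturbation $(U+txc^T,V+tx'c^T)$ changes $X$ by $t^2xx'^T$. By concavity, it increases $\operatorname{tr}f(M)$ by at most $t^2w(0)$. Since the Hessian is positive semidefinite, $x^TGx'\le w(0)$. ■

## V. Conclusion

For sufficiently tall matrices and Gaussian measurements with $m/N$ away from the integers, the Schatten-p, modified Schatten-p and log-det penalties lower the number of measurements needed without creating spurious local minimizers. For small $p$, the Schatten-p norm does so down to the counting bound. For the log-det heuristic, the true matrix becomes a local minimizer and the only local minimizer at the same threshold.

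The required aspect ratio is a large, unoptimized power of $L$. The proofs do not cover square matrices, entrywise sampling, integer $m/N$, or index-dependent parameters $\epsilon_i$. We also give no iteration bound, and do not prove that the thresholding iterations of [1] avoid saddle points. These questions remain for future work.
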